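# On the characterization of inputs that persistently excite all accessible Lipschitz systems along bounded trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control of nonlinear systems relies on rank conditions on basis functions of the state and input, which are usually checked only after the experiment. We determine which inputs guarantee them in advance, from one trajectory and without a parametric model. We consider discrete-time, locally Lipschitz systems that are accessible from every state, with inputs in a box and bounded trajectories. An infinite input sequence excites every linearly independent family of analytic basis functions, for all such systems, if and only if it cannot be predicted by sets of small volume. Unpredictability of order $\mu+L$ suffices for accessibility horizon $\mu$ and depth $L$. If unpredictability fails at some order, then even the state data of some accessible $C^\infty$ system with three states are rank deficient. For SISO flat systems with known Lipschitz, gain and output bounds, we give an explicit finite input that excites all monomials up to a given degree, without resets and under small disturbances.

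## I. Introduction

The fundamental lemma [2] turns a property of the input into a property of the data. If the input of a controllable linear system of order $n$ is persistently exciting (PE) of order $n+L$, then the vectors $(x_k,u_{[k,k+L-1]})$ span the whole space, for every initial state. The converse was proved in [3]: no other input works for all controllable systems.

Nonlinear data-driven methods, e.g., [4], [5], need the corresponding property for basis functions of the state and input. Alsalti, Lopez and Müller [1] asked how to enforce it by design. For locally reachable systems, they consider suitable inputs whose construction requires the unknown dynamics. For single-input single-output (SISO) flat systems, they give an explicit design. It covers powers of individual coordinates, and restarts the system at the origin once for each basis function.

Other guarantees are local [6] or rely on a finite-dimensional linear embedding [7]. Universal inputs in the sense of [8] concern nonsingularity of analytic systems. More recently, [9] established excitation with high probability for stable systems with analytic features, random inputs and nondegenerate process noise. In [10], a fixed analytic system is shown to be identified either by no input or by almost every input. In these two results, the set of unsuccessful inputs depends on the system. They do not provide one input for uncountably many systems and initial states. This is a real obstacle, since the digits of an unstable initial state can encode the future of the input.

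This paper makes three contributions.

1. We introduce a condition on the input alone, called unpredictability. For locally Lipschitz accessible systems, it forces the data of every bounded trajectory to have a closure of positive volume. Hence all linearly independent analytic basis functions are excited (Theorem 2 and Corollary 1).
2. We prove the converse (Theorem 3), which gives a characterization of universal inputs (Theorem 4). To our knowledge, this is the first counterpart of [2], [3] for a nonparametric class of nonlinear systems.
3. We give a finite-length version that tolerates small disturbances (Theorem 1). For SISO flat systems with known bounds, it yields an explicit design and an explicit level of PE (Theorem 5).

Several tools are borrowed. Theorem 1 combines the halving argument of online learning [11], for lists as in [12], with the spanning-set count behind entropy bounds [13]. That expansion limits how much a state can depend on future inputs is a known principle in ergodic theory [14]. The coding in Section IV adapts ideas from the theory of symbolic and zero-dimensional extensions [15], [16].

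Section II gives the definitions. Sections III and IV prove sufficiency and necessity. Section V treats flat systems, Section VI shows by examples why the assumptions are needed, and Section VII concludes.

## II. Notation and Preliminaries

*Notation:* Distances and Lipschitz constants refer to the maximum norm $\|\cdot\|$. Lebesgue measure is denoted by $\operatorname{vol}$, and a set of measure zero is called null. We write $u_{[k,l]}=(u_k,\dots,u_l)$. The *windows* of length $M$ are the vectors $u_{[k,k+M-1]}$, i.e., the columns of the Hankel matrix $\mathscr H_M(u)$. Inputs take values in $U=[0,1]^m$, and any other box can be rescaled to $U$. A real-valued Lipschitz function on a subset extends to the whole space with the same constant (McShane's theorem).

Consider an unknown system
$$x_{k+1}=f(x_k,u_k),\qquad f:\mathbb R^n\times U\to\mathbb R^n. \tag{1}$$
Let $\varphi_\mu(x,w)$ be the state reached from $x$ under $w\in U^\mu$.

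**Definition 1.** System (1) is *$\mu$-accessible* if, for every $x\in\mathbb R^n$ and every null set $\mathcal N\subset\mathbb R^n$, the set $\{w\in U^\mu:\varphi_\mu(x,w)\in\mathcal N\}$ is null. It is *accessible* if this holds for some $\mu\ge1$.

Equivalently, independent uniform inputs give $x_\mu$ a density. Controllable linear systems and the flat systems of Section V are $n$-accessible. For analytic $f$, the definition says that every $\mu$-step reachable set has nonempty interior. In [1], reachability is assumed only at the origin, where each experiment starts. We use no resets and impose accessibility at every state.

To define the condition on the input, split a word $w\in U^{qT}$ into blocks $w^0,\dots,w^{q-1}\in U^T$.

**Definition 2.** Let $\eta\in(0,1)$. An *$\eta$-predictor* assigns to each $(w^0,\dots,w^{a-1})$, $0\le a<q$, a set $P(w^0,\dots,w^{a-1})\subset U^T$ of volume at most $\eta$. The relation $w^a\in P(w^0,\dots,w^{a-1})$ is required to be Borel. If it fails, the predictor *misses* block $a$ of $w$.

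**Definition 3.** A finite or infinite input is *$(\eta,\varepsilon,q)$-unpredictable of order $T$* if every $\eta$-predictor misses more than $\eta q$ blocks of some $w\in U^{qT}$ within distance $\varepsilon$ of a window of the input. An infinite input is *unpredictable of order $T$* if there is one $\eta\in(0,1)$ for which this holds for all $\varepsilon>0$ and all $q\ge1$.

The definition is deterministic. Inputs with finitely many levels are not unpredictable of any order. Neither are finite sums of sinusoids, because they satisfy a linear recurrence.

The following computation certifies the finite condition. Partition $U^T$ into $Q^{mT}$ cubes of side $1/Q$. Replace each block of each window of length $qT$ by its cube, and form the prefix tree of the resulting words. Put $\ell=\lfloor\eta Q^{mT}\rfloor$ and give each leaf the value $0$. A node whose children have values $v_1\ge v_2\ge\cdots$ receives the value $\max\{v_1,1+v_{\ell+1}\}$, or $v_1$ if it has at most $\ell$ children. This is the recursion for the list Littlestone dimension of [12].

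A *de Bruijn input* with $Q$ levels and span $M$ takes its values at the centers of the $Q^m$ cubes of side $1/Q$ in $U$, and contains every word of length $M$ over these centers exactly once. Such inputs exist and have length $Q^{mM}+M-1$.

**Lemma 1.**

(a) If the root has value greater than $\eta q$, the input is $(\eta,1/Q,q)$-unpredictable of order $T$. For a de Bruijn input with $Q$ levels and span $qT$, this holds for every $\eta\in(0,1)$.

(b) Suppose that, for some $\rho>0$ and all $M$, the closure of the set of windows of length $M$ has volume at least $\rho^M$. Then the input is unpredictable of every order.

*Proof.* (a) Given a predictor, build $w$ while descending the tree. If the current node has value $1+v_{\ell+1}$, the cubes of its best $\ell+1$ children have total volume greater than $\eta$. Choose the next block in one of them, outside the predicted set. Otherwise, choose it in the cube of the best child. By induction, the number of misses is at least the value of the root, and $w$ is within $1/Q$ of a window. For a de Bruijn input, the tree is complete and the root has value $q$.

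(b) By Fubini's theorem, the words on which $i$ prescribed blocks are not missed have volume at most $\eta^i$. Thus the words with at most $\eta q$ misses have volume at most $(2\eta^{1-\eta})^q$. Choose $\eta$ with $2\eta^{1-\eta}<\rho^T$. ∎

Part (b) applies to the concatenation of de Bruijn inputs with $Q=M=1,2,\dots$ (compare [17]). The pieces may be separated by arbitrarily long runs of zeros, so the nonzero samples can have density zero. It also applies to almost every realization of independent uniform inputs.

## III. PE for accessible nonlinear systems

Fix $\mu\ge1$ and $L\ge0$, and let $T=\mu+L$. Define the data points and the map that produces them by
$$\zeta_k=(x_k,u_{[k,k+L-1]}),\qquad \Phi(x,w)=\big(\varphi_\mu(x,w_{[0,\mu-1]}),\,w_{[\mu,T-1]}\big).$$
For $L=0$, $\zeta_k=x_k$. The first theorem shows that the data cannot stay in a set which random inputs rarely approach. It does not require accessibility.

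**Theorem 1.** Let $f$ be $\Lambda$-Lipschitz, and let an input of length $N\le\infty$ be $(\eta,\varepsilon,q)$-unpredictable of order $T$. Let the states lie in $X=[-R,R]^n$, $R>0$, and satisfy $\|x_{k+1}-f(x_k,u_k)\|\le\varepsilon$ for $0\le k<N$. Let $Z\subset\mathbb R^n\times U^L$ consist of the points at distance at most $\bar\varepsilon=(\Lambda+1)^\mu\varepsilon$ from $\{\zeta_k:\mu\le k\le N-L\}$. Then some $z\in X$ satisfies
$$\operatorname{vol}\{w\in U^T:\Phi(z,w)\in Z\}>\delta:=\eta\Big(\lceil R/\varepsilon\rceil^{1/q}(\Lambda+2)^T\Big)^{-n/\eta}. \tag{2}$$

*Proof.* Denote the set in (2) by $E(z)$, and suppose that $\operatorname{vol}E(z)\le\delta$ for all $z\in X$. We construct a predictor that contradicts Definition 3.

Choose an $\varepsilon$-net of $X$ with $\lceil R/\varepsilon\rceil^n$ points. Choose also an $\varepsilon$-net of $[-(\Lambda+1)\varepsilon,(\Lambda+1)\varepsilon]^n$ with at most $(\Lambda+2)^n$ points. A *scenario* consists of a point $z_0$ of the first net and points $e_0,\dots,e_{qT-1}$ of the second. The set $\mathcal S_0$ of scenarios satisfies
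$$|\mathcal S_0|\le\lceil R/\varepsilon\rceil^n(\Lambda+2)^{nqT}=(\eta/\delta)^{\eta q}. \tag{3}$$

Given $w\in U^{qT}$, each scenario generates states $z_{i+1}=\operatorname{proj}_X(f(z_i,w_i)+e_i)$, where $\operatorname{proj}_X$ clips each coordinate. Let $\mathcal S_{a+1}$ consist of the scenarios in $\mathcal S_a$ with $w^a\in E(z_{aT})$. Both $\mathcal S_a$ and the states $z_{aT}$ depend on $w$ only through $w^0,\dots,w^{a-1}$.

For block $a$, predict the set of all $v\in U^T$ such that $v\in E(z_{aT})$ for more than $(\delta/\eta)|\mathcal S_a|$ scenarios in $\mathcal S_a$. This rule is Borel. The integral over $v$ of the number of such scenarios is at most $\delta|\mathcal S_a|$, so the predicted set has volume at most $\eta$. A miss at block $a$ implies
$$|\mathcal S_{a+1}|\le(\delta/\eta)|\mathcal S_a|. \tag{4}$$

Now let $w$ be within $\varepsilon$ of $u_{[k,k+qT-1]}$. If $\|z_i-x_{k+i}\|\le\varepsilon$, then $\|f(z_i,w_i)-x_{k+i+1}\|\le(\Lambda+1)\varepsilon$. By induction, some scenario satisfies $\|z_i-x_{k+i}\|\le\varepsilon$ for all $i$. For this scenario, $\mu$ applications of the Lipschitz bound give
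$$\|\Phi(z_{aT},w^a)-\zeta_{k+aT+\mu}\|\le\bar\varepsilon,\qquad 0\le a<q.$$
Hence it belongs to $\mathcal S_q$, so $|\mathcal S_q|\ge1$. By (3) and (4), the predictor misses at most $\eta q$ blocks of $w$, a contradiction. ∎

For large $q$, the bound (2) no longer deteriorates with $\varepsilon$. This allows us to pass to the limit.

**Theorem 2.** Let (1) be locally Lipschitz and $\mu$-accessible, and let the input be unpredictable of order $\mu+L$. Then, for every bounded trajectory, the closure $Z_0$ of $\{\zeta_k:k\ge0\}$ has positive volume in $\mathbb R^{n+mL}$.

*Proof.* Let $X=[-R,R]^n$ contain the trajectory. Clip the state argument of $f$ to a cube containing all states reachable from $X$ in at most $\mu$ steps. This makes $f$ globally $\Lambda$-Lipschitz for some $\Lambda$. It changes neither the trajectory nor $\Phi$ on $X\times U^T$.

Take $\eta$ from Definition 3. For $\varepsilon=1/i$, choose $q$ with $\lceil R/\varepsilon\rceil^{1/q}\le2$. Theorem 1 gives $z_i\in X$ with
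$$\operatorname{vol}\{w:\operatorname{dist}(\Phi(z_i,w),Z_0)\le(\Lambda+1)^\mu/i\}>\delta_0:=\eta\big(2(\Lambda+2)^T\big)^{-n/\eta}.$$
Let $z$ be a limit point of the sequence $z_i$. By uniform continuity, $\operatorname{vol}\{w:\operatorname{dist}(\Phi(z,w),Z_0)\le s\}\ge\delta_0$ for every $s>0$. Since $Z_0$ is closed, the same holds for $s=0$.

For uniform $w$, the two components of $\Phi(z,w)$ are independent and have densities. Thus $\Phi(z,w)$ has a density, and $Z_0$ is not null. ∎

**Corollary 1.** Under the assumptions of Theorem 2, let $\Theta:\mathbb R^n\times U^L\to\mathbb R^r$ be continuous. Suppose that each function $c^\top\Theta$ is either identically zero or nonzero almost everywhere, as is the case for real analytic $\Theta$. Then, for every bounded trajectory and all sufficiently large $N$,
$$\operatorname{im}\begin{bmatrix}\Theta(\zeta_0)&\cdots&\Theta(\zeta_N)\end{bmatrix}=\operatorname{span}\Theta(\mathbb R^n\times U^L).$$

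*Proof.* The subspaces on the left increase with $N$ and are therefore eventually constant. If $c$ is orthogonal to all of them, then $c^\top\Theta$ vanishes on $Z_0$, and hence identically. ∎

With $L=1$, all linearly independent analytic basis functions of $(x,u)$ become PE, although $f$ is only locally Lipschitz. If $f$ is analytic too, let $\Theta$ stack the basis functions along $L$ steps of (1). Their depth-$L$ Hankel matrix then contains every lifted length-$L$ trajectory in its image.

**Remark 1.** This is the largest possible rank, and it need not be full row rank. Theorems 5 and 6 of [1], as stated, assert full row rank at every depth. This cannot hold for flat systems with $n,L\ge2$. The basis used there contains $\xi_{1,k}=y_k$ and $\xi_{2,k}=y_{k+1}$, and the identity $\xi_{2,k}=\xi_{1,k+1}$ makes two rows equal. The case $L=1$ is not affected by this observation.

## IV. Necessity of unpredictable inputs

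Throughout Lemmas 2 and 3, the infinite input $u$ is *not* unpredictable of order $T$. It then has a good predictor for every $\eta$. Each predictor is discontinuous, has its own memory length and sometimes misses. We build one smooth system in the plane that runs all of them, with corrections of the misses stored in its initial state. We then make the system accessible without changing its trajectory.

The first lemma removes the discontinuities and the misses of one predictor, using labels with a small bit rate.

**Lemma 2.** For each $j\ge1$, there are labels $\lambda_k$ from a finite set, closed boxes $C_k\subset U$ from a finite family with $u_k\in C_k$, a number $\gamma>0$ and an integer $M$ such that:

- (A) If $\lambda_k=\lambda_l$ and $\|u_k-u_l\|<\gamma$, then $C_k=C_l$.
- (B) The product $\bar C_k=C_k\times\dots\times C_{k+T-1}$ lies in a set $\Pi_k$ of volume at most $3/j$. This set is determined by $\lambda_k$ and $C_{k-1},\dots,C_{k-M}$, where boxes with negative index are blank.
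- (C) For all large $B$, there are at most $2^{B/2^j}$ distinct words $\lambda_{[k,k+B-1]}$.

*Proof.* Let $H$ be the binary entropy function. Choose $\eta<1/(2j)$ and an integer $D$ such that, with $S=mD+1$,
$$H(\eta)+\eta\log_2j+D^{-1}\log_2S<2^{-j}. \tag{5}$$
By assumption, there are $\varepsilon$, $q$ and an $\eta$-predictor $P$ with at most $\eta q$ misses on every word within $\varepsilon$ of a window. We may take $\varepsilon\le1/j$. Put $M=qT$ and $\gamma=\varepsilon/(2S)$.

Consider the grids $\varepsilon(\mathbb Z+s/S)$, $0\le s<S$. A real number is closer than $\gamma$ to at most one of them. On each time interval $[iD,(i+1)D)$, the input has $mD<S$ scalar entries, so some grid is at distance at least $\gamma$ from all of them. For $k$ in this interval, let $s_k$ be the index of that grid. Let $C_k$ be the intersection of $U$ with the closed grid cube containing $u_k$. Property (A) holds whenever $\lambda_k$ includes $s_k$.

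Write $k=iM+aT+\rho$ with $0\le a<q$ and $0\le\rho<T$. For fixed $i$ and $\rho$, define recursively $P_k=P(w^0,\dots,w^{a-1})$ and a point $w^a\in\bar C_k$. Choose $w^a$ outside $P_k$ whenever possible, by a fixed rule depending only on $\bar C_k$ and $P_k$. Then $P_k$ is determined by $k\bmod M$ and $C_{k-1},\dots,C_{k-M}$.

The word $w$ is within $\varepsilon$ of the window starting at $iM+\rho$. Hence $\bar C_k\not\subset P_k$ for at most $\eta q$ values of $a$. Call such times $k$ *exceptional*.

If $k$ is not exceptional, set $h_k=0$ and $\Pi_k=P_k$. Otherwise, choose $h_k\in\{1,\dots,j\}$ such that the first entry of $u_k$ lies in $[(h_k-1)/j,h_k/j]$. In this case, let $\Pi_k$ consist of the points of $U^T$ with first entry in $[(h_k-2)/j,(h_k+1)/j]$. With $\lambda_k=(k\bmod M,s_k,h_k)$, property (B) holds.

Each interval $[iM,(i+1)M)$ contains at most $\eta M$ exceptional times. It therefore carries one of at most $(2^{H(\eta)}j^\eta)^M$ patterns of $h$. The number of label words of length $B$ is thus at most
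$$MD\,\big(2^{H(\eta)}j^\eta\big)^{B+2M}S^{B/D+2},$$
and (C) follows from (5). ∎

The next lemma combines these objects for all $j$.

**Lemma 3.** There are a $C^\infty$ map $g:\mathbb R^2\times\mathbb R^m\to\mathbb R^2$ and a bounded trajectory $z_{k+1}=g(z_k,u_k)$ with the following properties. Here $K$ and $G$ are the closures of $\{z_k\}$ and $\{(z_k,u_k)\}$.

- (i) For every $\hat z_0\in\mathbb R^2$, the set of $w\in U^T$ for which the trajectory $\hat z_{i+1}=g(\hat z_i,w_i)$ satisfies $(\hat z_i,w_i)\in G$ for all $0\le i<T$ is null.
- (ii) The map $(\beta,\alpha)\mapsto\beta+\alpha$ sends $K$ injectively onto a null set, and its inverse is Lipschitz.

*Proof.* We index the objects of Lemma 2 by $j$.

*Step 1: One tape for all labels.* Let $\nu(k)$ be the exponent of $2$ in $k+1$, and put $b'_k=\nu(k)\bmod2$. The word $b'_{[k,k+2^{s+1}-1]}$ determines $k\bmod2^s$. Indeed, suppose that $l-k$ is an odd multiple of $2^e$ with $e<s$. Some $0\le i<2^{e+2}$ has $\nu(k+i)=e+1$. Then $\nu(l+i)=e$, so $b'_{k+i}\ne b'_{l+i}$.

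For each $j$, choose a power of two $B_j\ge2^j$ for which (C) holds. Every interval $[iB_j,(i+1)B_j)$ contains exactly $B_j/2^j$ times $k$ with $\nu(k)=j-1$. At these times, let the bits $b''_k$ encode the word of $\lambda^{(j)}$ on the preceding interval, using a fixed code and zeros for $i=0$. Different values of $j$ use disjoint sets of times. With $b_k=2b'_k+b''_k\in\{0,1,2,3\}$, the word $b_{[k,k+2B_j]}$ determines $\lambda_k^{(j)}$.

*Step 2: Memory.* Encode the *record* $(\lambda_k^{(j)},C_k^{(j)})$ by a nonzero bit string whose length depends only on $j$. Use the zero string for $k<0$. At time $k$, *register $j$* lists the records of the times $k-1,\dots,k-M_j-T$, in this order. Let $\sigma_k=(\sigma_{k,1},\sigma_{k,2},\dots)$ be the concatenation of the registers $j=1,2,\dots$.

Each bit of $\sigma_{k+1}$ either copies a bit of $\sigma_k$ with a smaller index or belongs to a new record. By Step 1 and (A), for every $i$ there is an integer $D_i\ge1$ such that $\sigma_{k+1,i}=\sigma_{l+1,i}$ whenever
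$$b_{[k,k+D_i-1]}=b_{[l,l+D_i-1]},\quad \|u_k-u_l\|<10^{-D_i},\quad \sigma_{k,i'}=\sigma_{l,i'}\ \text{ for all } i'<i. \tag{6}$$

*Step 3: Embedding.* Put $\tau_0=0$ and $\tau_i=i(D_i+\tau_{i-1}+1)$. Define $z_k=(\beta_k,\alpha_k)$ by
$$\beta_k=\sum_{i\ge1}2b_{k+i-1}10^{-i},\qquad \alpha_k=\sum_{i\ge1}\sigma_{k,i}10^{-\tau_i}.$$
The numbers in $[0,1)$ with decimal digits in $\{0,\dots,7\}$ form a compact null set. If two of them first differ in digit $\tau$, their distance lies between $10^{-\tau-1}$ and $10^{-\tau+1}$. The numbers $\beta_k$, $\alpha_k$ and $\beta_k+\alpha_k$ are all of this form. By parity, each digit of the sum determines the corresponding digits of both summands. Hence
$$\|z_k-z_l\|\le100\,|(\beta_k+\alpha_k)-(\beta_l+\alpha_l)|,$$
which proves (ii).

*Step 4: Smoothness.* We have $\beta_{k+1}=10\beta_k-2b_k$, and the four values of $b_k$ place $\beta_k$ in four disjoint closed intervals. Thus $\beta_{k+1}$ is a $C^\infty$ function of $\beta_k$.

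Let $\Delta=\|(z_k,u_k)-(z_l,u_l)\|\le1$, and suppose that $\sigma_{k+1}$ and $\sigma_{l+1}$ first differ in bit $i$. Then (6) fails, so
$$\Delta\ge10^{-\tau_i/i},\qquad |\alpha_{k+1}-\alpha_{l+1}|\le10^{1-\tau_i}\le10\Delta^i.$$
Fix $p\ge1$. If $i\ge p$, the last term is at most $10\Delta^p$. If $i<p$, then $\Delta\ge10^{-\tau_p}$. In all cases, $|\alpha_{k+1}-\alpha_{l+1}|\le c_p\Delta^p$, with $c_p$ independent of $k$ and $l$.

The map $(z_k,u_k)\mapsto\alpha_{k+1}$ is therefore well defined and extends to $G$ with the same bounds. By Whitney's extension theorem [18], with all derivatives prescribed to be zero, a function on a compact set that satisfies such bounds for every $p$ has a $C^\infty$ extension. This defines $g$, and $g(G)\subset K$ by continuity.

*Step 5: Proof of (i).* Fix $j$ and $\hat z_0\in K$, since the set is empty otherwise. The label $\lambda_k^{(j)}$ and register $j$ are read from finitely many digits of $z_k$. They therefore extend to locally constant functions on $K$.

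Let $(z,v)\in G$, and approximate it by points $(z_k,u_k)$. The boxes are closed and finite in number. Hence the register of $g(z,v)$ is obtained from that of $z$ by shifting in a record $(\lambda,C)$, where $\lambda$ is the label of $z$ and $v\in C$.

Now let $w$ be as in (i). The register of $\hat z_T$ starts with $T$ new records, whose boxes contain $w_{T-1},\dots,w_0$. The oldest of these carries the label of $\hat z_0$. They are followed by the $M_j$ newest records of $\hat z_0$. Since $\hat z_T\in K$, this is also the register at some actual time. That time has the form $l+T$ with $l\ge0$, because the first $T$ records are nonzero.

By (B), $w\in\bar C_l\subset\Pi_l$, and $\Pi_l$ is determined by $\hat z_0$ alone. Thus the set in (i) has volume at most $3/j$ for every $j$. ∎

**Theorem 3.** Let an infinite input not be unpredictable of order $T$.

(a) There is a globally Lipschitz, $T$-accessible system with $n=1$ that has, under this input, a bounded trajectory with null closure.

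(b) There is a $C^\infty$, $(T+2)$-accessible system with $n=3$ that has, under this input, a bounded trajectory whose third component is identically zero.

*Proof.* We use Lemma 3 and write input values as $v=(s,v')$, with $s$ scalar.

(a) Let $K'$ and $G'$ be obtained from $K$ and $G$ by replacing $z=(\beta,\alpha)$ with $x=\beta+\alpha$. By (ii), $g$ induces a Lipschitz map $G'\to K'$. Extend it to a $\Lambda_0$-Lipschitz function $f_0$ on $\mathbb R\times U$. With $d=\operatorname{dist}((x,v),G')$, define
$$\psi_i=2\operatorname{dist}(s,2^{-i-1}\mathbb Z)+|d-2^{-i}|,\qquad f=f_0+(\Lambda_0+1)\inf_{i\in\mathbb Z}\psi_i.$$
The function $f$ is Lipschitz and equals $f_0$ on $G'$. Thus $x_k=\beta_k+\alpha_k$ is a trajectory in the compact null set $K'$.

Off $G'$, the infimum is attained. Indeed, if $d/2<2^{-i}\le d$, then $\psi_i\le d-2^{-i-1}<3d/4$, whereas $\psi_i\ge3d/4$ for all but finitely many $i$. Between consecutive points of $2^{-i-2}\mathbb Z$, the difference quotients of $s\mapsto f_0+(\Lambda_0+1)\psi_i$ have modulus at least
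$$2(\Lambda_0+1)-(\Lambda_0+1)-\Lambda_0=1.$$
Under each of these countably many maps, null sets therefore have null preimages. By Fubini's theorem, for every $x$ and every Borel null set $\mathcal N$,
$$\operatorname{vol}\{v\in U:(x,v)\notin G',\ f(x,v)\in\mathcal N\cup K'\}=0. \tag{7}$$

Apply independent uniform inputs $w_i$ from any initial state. By (i), almost surely $(x_i,w_i)\notin G'$ for some $i<T$. By (7), almost surely $x_{i+1}\notin\mathcal N\cup K'$, which implies $(x_{i+1},w_{i+1})\notin G'$. Repeating this argument gives $x_T\notin\mathcal N$ almost surely.

(b) Write $x=(z,y)\in\mathbb R^2\times\mathbb R$ and $G''=\{(z,0,v):(z,v)\in G\}$. Choose a $C^\infty$ function $\chi$ whose zero set is exactly $G''$, and set
$$f(x,v)=(g(z,v),0)+\chi(x,v)\,\pi(x,s).$$
Here $\pi$ ranges over the finite-dimensional space of $\mathbb R^3$-valued polynomials that are affine in $x$ and of degree less than $3p$ in $s$, with $p=m+9$. For every $\pi$, $x_k=(z_k,0)$ is a trajectory. We select $\pi$ by a standard multijet transversality argument.

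For $Y\in\mathbb R^{3\times2}$ of rank two, let $J=[\,\partial_xf\,Y\ \ \partial_sf\,]\in\mathbb R^{3\times3}$. Fix $x$, $v'$, $Y$ and distinct $s_1,\dots,s_p$ with $\chi(x,s_i,v')\ne0$. By Hermite interpolation, the values of $\pi,\partial_s\pi,\partial_s^2\pi,\partial_x\pi,\partial_s\partial_x\pi$ at these points can be prescribed freely. By Leibniz's rule, the same holds for $f$. So the affine map from $\pi$ to the $p$ pairs $(J,\partial_sJ)$ is onto.

The conditions $\det J=0$ and $\partial_s\det J=\operatorname{tr}(\operatorname{adj}(J)\partial_sJ)=0$ confine one pair to a finite union of submanifolds of codimension at least two. Indeed, matrices of rank two have codimension one and a nonzero adjugate, and matrices of lower rank have codimension at least four.

Imposing these conditions at all $p$ points thus has codimension at least $2p$ in the variables $(\pi,x,v',Y,s_1,\dots,s_p)$. Apart from $\pi$, there are only $3+(m-1)+6+p=2p-1$ variables. Hence the polynomials $\pi$ for which this occurs somewhere form a null set. The same count applies to the conditions $f_3=\partial_sf_3=0$.

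Fix $\pi$ outside both null sets. For every $(x,v',Y)$, the zeros off $G''$ of $s\mapsto\det J$ and of $s\mapsto f_3$ are then simple, with fewer than $p$ exceptions each. In particular, they are countable.

Apply independent uniform inputs from any initial state. By (i), almost surely $(x_i,w_i)\notin G''$ for some $i<T$. Then almost surely $y_{i+1}\ne0$, so the next pair is also off $G''$, and so on. In particular, steps $T-1$, $T$ and $T+1$ take place off $G''$.

Let $W_i$ be the image of the Jacobian of $x_i$ with respect to $w_{[0,i-1]}$. Then $W_{i+1}$ contains $\partial_xf\,W_i$ and $\partial_sf$. Given $w_{[0,i-1]}$, choose $Y$ with $\operatorname{im}Y\supset W_i$ if $\dim W_i\le2$, and any $Y$ otherwise. At a step off $G''$, almost surely $\det J\ne0$, and hence $\dim W_{i+1}\ge\min\{3,\dim W_i+1\}$. Thus $\varphi_{T+2}(x_0,\cdot)$ is a submersion on an open set of full measure, and preimages of null sets are null. ∎

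We can now state the main result.

**Theorem 4.** For an infinite input with values in $U$, the following are equivalent.

1. The input is unpredictable of every order.
2. For every accessible locally Lipschitz system, every bounded trajectory and every $L\ge0$, the closure of $\{(x_k,u_{[k,k+L-1]})\}$ has positive volume.
3. For every such system and trajectory, and every vector $\Theta(x,u)$ of linearly independent real analytic functions, $[\Theta(x_0,u_0)\ \cdots\ \Theta(x_N,u_N)]$ has full row rank for some $N$.
4. For every accessible $C^\infty$ system with $n=3$, every bounded state trajectory spans $\mathbb R^3$.

Moreover, the input is unpredictable of order $T$ if and only if every bounded state trajectory of every $T$-accessible locally Lipschitz system has a closure of positive volume.

*Proof.* Theorem 2 gives 1 ⇒ 2. The proof of Corollary 1 gives 2 ⇒ 3. Taking $\Theta(x,u)=x$ gives 3 ⇒ 4, and Theorem 3(b) gives 4 ⇒ 1. The last statement combines Theorem 2 for $L=0$ with Theorem 3(a). ∎

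## V. PE for SISO flat systems

In Theorem 4, the required length depends on the system and the trajectory. Known bounds make it uniform. Consider a flat system in the output coordinates used in [1], with a disturbance:
$$y_{k+n}=F(\xi_k,u_k)+d_k,\qquad \xi_k=y_{[k,k+n-1]}. \tag{8}$$
We assume only that $F$ is $\Lambda$-Lipschitz and that $|F(\xi,v)-F(\xi,\tilde v)|\ge\kappa|v-\tilde v|$ for all arguments, with known $\Lambda\ge1$ and $0<\kappa\le\Lambda$. For positive integers $t$ and $R$, put
$$V=[-R-1,R+1]^n\times[0,1],\qquad A=\sqrt R\,\Big(4(n+1)(2R+2)^n\kappa^{-n}(\Lambda+2)^{n(n+1)}\Big)^t.$$

**Theorem 5.** Apply to (8) a de Bruijn input with span $2tn(n+1)$ and
$$Q\ge\big(4(n+1)t^2(\Lambda+1)^nA\big)^2$$
levels. For every trajectory with $\|\xi_k\|\le R$ and $|d_k|\le1/Q$, and every polynomial $p$ of degree at most $t$,
$$\max_k|p(\xi_k,u_k)|\ge\frac{1}{2A\sqrt Q}\max_V|p|. \tag{9}$$

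*Proof.* The state-space form of (8) is $\Lambda$-Lipschitz. By Lemma 1(a), Theorem 1 applies with $\mu=n$, $L=1$, $q=2nt$, $\varepsilon=1/Q$ and any $\eta<1$. Here $\bar\varepsilon=(\Lambda+1)^n/Q\le1$, so $Z\subset V$.

Under independent uniform inputs, each new undisturbed output has a conditional density bounded by $1/\kappa$. Thus $\Phi(z,w)$ has a density bounded by $\kappa^{-n}$. Letting $\eta\to1$ in (2) gives
$$\operatorname{vol}Z\ge\kappa^n(RQ)^{-1/(2t)}(\Lambda+2)^{-n(n+1)}.$$

The Brudnyi–Ganzburg inequality [19] states that
$$\sup_V|p|\le(4d\operatorname{vol}V/\operatorname{vol}Z)^t\sup_Z|p|$$
for a convex body $V\subset\mathbb R^d$, a subset $Z$ of positive volume and a polynomial of degree at most $t$. With $d=n+1$, it yields $\max_V|p|\le A\sqrt Q\max_Z|p|$.

By the Markov inequality for polynomials, each partial derivative of $p$ is bounded on $V$ by $2t^2\max_V|p|$. Hence
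$$\max_Z|p|\le\max_k|p(\xi_k,u_k)|+2(n+1)t^2\bar\varepsilon\max_V|p|.$$
By the choice of $Q$, $2(n+1)t^2\bar\varepsilon\le1/(2A\sqrt Q)$, and (9) follows. ∎

Thus all monomials of degree at most $t$, including mixed ones, are PE of order one. For a polynomial basis that is orthonormal under the uniform distribution on $V$, the smallest singular value of the data matrix is at least $1/(2A\sqrt Q)$. For fixed $n$ and $t$ and the smallest admissible $Q$, the input length is polynomial in $\Lambda$, $R$ and $1/\kappa$. The exponents are large, and we do not propose this as a practical design.

## VI. Examples

All three examples have the form $y_{k+n}=F_0(\xi_k)+u_k$ and are $n$-accessible. In each, we prescribe $y$ and check that $v_k:=y_{k+n}-u_k$ is a suitable function of $\xi_k$, which we then extend to $F_0$.

**Example 1 (exponentially many levels are necessary).** Let $n\ge2$ and $B\ge1$ be integers, and let the input take at most $B^{n-1}$ values. Extend a finite input by repeating its last value. For each multiple $k$ of $n$, set $y_k=0$, and encode $u_k$ by digits $s_{k+1},\dots,s_{k+n-1}\in\{0,\dots,B-1\}$ using a fixed injective code. For all other $k$, require
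$$y_k=1+\frac1B\Big(s_k+\frac{y_{k+n}-u_k}{4}\Big).$$
The right-hand side defines a contraction on sequences with values in $[1,2]$, so a solution exists. We claim that $|v_k-v_l|\le4B\|\xi_k-\xi_l\|$. There are three cases modulo $n$.

- If $k\not\equiv l$, then $\|\xi_k-\xi_l\|\ge1$ and $|v_k-v_l|\le3$.
- Let $k\equiv l\not\equiv0$. If $s_k=s_l$, then $|v_k-v_l|=4B|y_k-y_l|$. Otherwise, $|y_k-y_l|\ge1/(2B)$ and $|v_k-v_l|\le2$.
- Let $k\equiv l\equiv0$ and $v_k\ne v_l$. Then $u_k\ne u_l$, so some digit differs. Hence $\|\xi_k-\xi_l\|\ge1/(2B)$, while $|v_k-v_l|\le1$.

We obtain a system (8) with $\Lambda=4B+1$ and $\kappa=1$, and a trajectory with $R=2$ along which the monomial $\xi_1\xi_2\cdots\xi_n$ vanishes. A guarantee for this class with $t\ge n$ therefore needs more than $B^{n-1}$ input levels, however long the experiment.

**Example 2 (boundedness is needed).** For any input, take $n=2$ and $y_k=2^k$. Then $|v_k-v_l|\le5\|\xi_k-\xi_l\|$, so $F_0$ can be chosen Lipschitz. All states lie on the line $\xi_2=2\xi_1$.

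**Example 3 (continuity is not enough).** For any input, let $\omega_k\in\{0,1\}^{\mathbb N}$ be a binary expansion of $u_k$. Let $\iota$ embed the Cantor space $(\{0,1\}^{\mathbb N})^{\mathbb N}$ in $[1,2]$. Take $n=2$, $y_k=0$ for even $k$, and $y_k=\iota(\omega_{k-1},\omega_k,\dots)$ for odd $k$. Then $v_k$ is a continuous function of $\xi_k$ on a compact set, and Tietze's theorem gives a continuous $F_0$. The trajectory is bounded, and $\xi_1\xi_2$ vanishes along it.

## VII. Conclusion

For accessible locally Lipschitz systems with bounded trajectories, the inputs that always excite independent analytic basis functions are exactly those that are unpredictable of every order. Restricting attention to smooth systems does not enlarge this set, and it contains explicit sequences. The order $\mu+L$ was shown to be exact for $L=0$, while for $L\ge1$ we proved only that it suffices. Weaker inputs may be enough for smaller classes, such as analytic systems. The shortest experiment for flat systems with given bounds remains open, since Theorem 5 and Example 1 are far apart.
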